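# A SHORT PROOF OF STRONG CONVERGENCE FOR THREE METHODS FOR CONSTRAINED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Gibali and Qin proved that three self-adaptive algorithms in a real Hilbert space converge strongly to a common solution of a variational inequality and a fixed point problem, provided one exists. The operator of the inequality is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous on the feasible set. The fixed point mapping is demi-contractive and satisfies a demiclosedness condition. We give one short, self-contained proof of all three theorems at full strength. It examines only the iterations at which the squared distance to the solution fails to drop by a prescribed amount. It needs no prior bound on the iterates, no lemma of Maingé or Xu type, and no division into monotone and non-monotone cases.

*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

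*Key words and phrases.* Variational inequality, demi-contractive mapping, pseudo-monotone mapping, hybrid steepest descent method, strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $A,U,G:\mathcal H\to\mathcal H$. The variational inequality associated with $A$ and $C$ is the problem

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VI}$$

Write $\mathrm{VI}(C,A)$ for its solution set, $\mathrm F(U)$ for the fixed point set of $U$, and $\Omega:=\mathrm F(U)\cap\mathrm{VI}(C,A)$. A strongly monotone, Lipschitz continuous $G$ selects one common solution through the bi-level problem

$$\text{find } p\in\Omega \text{ with } \langle Gp,z-p\rangle\ge0\quad\forall z\in\Omega. \tag{VI-VIFPP}$$

Tan, Gibali and Qin [17] proposed three algorithms for this problem. Each projects onto $C$ once per iteration, and none needs the Lipschitz constant of $A$. Their main results [17, Theorems 3.5, 3.7 and 3.9] state that the iterates converge to $p$ in norm, under assumptions recalled in Section 3. The algorithms and the convergence statements are theirs. The contribution of this paper is a simpler proof.

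### 1.1. Relation with previous work

The three algorithms are built on the subgradient extragradient method [5], Tseng's method [18] and the projection and contraction method [8], respectively. As in Maingé [10], this first step is followed by a hybrid steepest descent step [21] and a Mann step. The step size rule is due to Liu and Yang [9].

The proof in [17] derives a descent estimate for each algorithm by a separate computation. It bounds the iterates by means of Yamada's contraction estimate [21]. It then treats two cases, according to whether $\|x_n-p\|$ is eventually decreasing, and the second case uses Maingé's subsequence lemma [10]. The convergence of the step sizes is quoted from [9], and the fact that weak cluster points solve (VI) is quoted from [14].

The shortest earlier route known to us replaces the two cases by the lemma of Saejung and Yotkaew [13] on real sequences; see [2, Lemma 3.1] for a recent lemma of this kind. That route still begins with a boundedness proof, and the two cases move into the proof of the lemma, which combines the arguments of Maingé and of Xu [20]. Abstract convergence theorems for sequences of quasi-nonexpansive mappings [1, 4] likewise contain this part of the work. We use none of these results. The proof below differs in three places.

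First, we use a single inequality, and only at the indices where $\|x_n-p\|^2$ drops by at most a small multiple of the steepest descent parameter. At those indices it gives boundedness, vanishing residuals and closeness to $p$ together. At all other indices the distance decreases, and nothing more is needed. The alternative "either a definite decrease or closeness to the solution" is classical for subgradient methods [15, Chapter 2], and our closing induction is an elementary relative of Maingé's choice of indices. What we add is the observation that, in the present problem, this alternative removes both the boundedness step and the lemmas on real sequences.

Second, all three algorithms satisfy the same two relations (Lemma 3.3), and the descent estimate follows from these in one line. The relations are modelled on the relative error criterion of Solodov and Svaiter [16], which is known to cover the methods of Tseng and Korpelevich for monotone problems [12, 16].

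Third, the usual treatment of weak cluster points [19, 3, 7] perturbs the test point by vectors $\epsilon_nAy_n/\|Ay_n\|^2$, shows that these tend to zero, and then applies Minty's lemma [11, 6]. We use instead one fixed point on a segment in $C$, the same point that proves Minty's lemma.

Section 2 contains two facts about the solution sets. Section 3 states the algorithms and proves their convergence.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$y=P_Kx\iff y\in K\ \text{ and }\ \langle x-y,w-y\rangle\le0\quad\forall w\in K. \tag{2.1}$$

Projecting onto a half-space $\{w:\langle v,w-y\rangle\le0\}$ subtracts a nonnegative multiple of $v$. This remains true for $v=0$, when the set is $\mathcal H$. Beyond these facts we use only Banach's contraction principle, the weak closedness of closed convex sets, and the existence of weakly convergent subsequences of bounded sequences.

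We use the following terminology.

1. $A$ is *pseudo-monotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$.
2. $A$ is *sequentially weakly continuous on $C$* if $y_n\in C$ and $y_n\rightharpoonup z$ imply $Ay_n\rightharpoonup Az$.
3. $G$ is *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathcal H$.
4. $I-U$ is *demiclosed at zero* if $q_n\rightharpoonup z$ and $q_n-Uq_n\to0$ imply $z\in\mathrm F(U)$.
5. $U$ is *$\rho$-demi-contractive*, where $0\le\rho<1$, if $\|Ux-z\|^2\le\|x-z\|^2+\rho\|x-Ux\|^2$ for all $x\in\mathcal H$ and $z\in\mathrm F(U)$. After expanding the square, this reads

$$2\langle x-Ux,x-z\rangle\ge(1-\rho)\|x-Ux\|^2. \tag{2.2}$$

Part (i) of the first lemma is Minty's lemma in the form given in [6].

**Lemma 2.1.** *Let $A$ be continuous, pseudo-monotone and sequentially weakly continuous on $C$.*

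(i) $\mathrm{VI}(C,A)=\{z\in C:\langle Aw,w-z\rangle\ge0\ \ \forall w\in C\}$.

(ii) *If $y_n\in C$, $y_n\rightharpoonup z$, and $\liminf_n\langle Ay_n,x-y_n\rangle\ge0$ for every $x\in C$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* The inclusion $\subset$ in (i) follows from pseudo-monotonicity. Let $z\in C\setminus\mathrm{VI}(C,A)$, and choose $x\in C$ with $\langle Az,x-z\rangle<0$. By continuity, for a small $\tau\in(0,1)$ the point $w=z+\tau(x-z)\in C$ satisfies

$$\langle Aw,w-z\rangle=\tau\langle Aw,x-z\rangle<0.$$

This proves (i).

In (ii) we have $z\in C$. Suppose that $z\notin\mathrm{VI}(C,A)$, and take $x$ and $w$ as above. For large $n$ we have $\langle Aw,w-y_n\rangle<0$, so pseudo-monotonicity forces $\langle Ay_n,w-y_n\rangle<0$. Hence

$$\langle Ay_n,x-y_n\rangle<\langle Ay_n,x-w\rangle\to(1-\tau)\langle Az,x-z\rangle<0,$$

contrary to the hypothesis. ∎

The second lemma is standard. We include it to show that the limit point is well defined.

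**Lemma 2.2.** *Let $A$ be as in Lemma 2.1, let $U$ be demi-contractive, let $G$ be $\eta$-strongly monotone and $k$-Lipschitz continuous with $\eta,k>0$, and let $\Omega\ne\emptyset$. Then $\Omega$ is closed and convex, and (VI-VIFPP) has exactly one solution $p$. For every $\mu>0$, it is the unique point with $p=P_\Omega(I-\mu G)p$.*

*Proof.* A point $z$ lies in $\mathrm F(U)$ if and only if (2.2) holds for all $x$; for the "if" part take $x=z$. Together with Lemma 2.1(i), this shows that $\Omega$ is cut out of $C$ by continuous affine inequalities in $z$. So $\Omega$ is closed and convex.

By (2.1), for every $\mu>0$ the solutions of (VI-VIFPP) are the fixed points of $P_\Omega(I-\mu G)$. This mapping is a contraction for $\mu=\eta/k^2$, because

$$\|(I-\mu G)x-(I-\mu G)y\|^2\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2.$$

Banach's principle completes the proof. ∎

## 3. Main results

The following conditions are in force throughout this section.

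- **(C1)** $A$ is $L$-Lipschitz continuous on $\mathcal H$ with $L>0$, and is pseudo-monotone and sequentially weakly continuous on $C$.
- **(C2)** $U$ is $\rho$-demi-contractive and $I-U$ is demiclosed at zero.
- **(C3)** $\Omega\neq\emptyset$.
- **(C4)** $G$ is $\eta$-strongly monotone and $k$-Lipschitz continuous, with $\eta,k>0$.
- **(C5)** The parameters satisfy $\xi_n\ge0$ and $\sum\xi_n<\infty$; $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$; and $a\le\gamma_n\le1-\rho-a$ for some $a>0$.

From now on, $p$ denotes the point given by Lemma 2.2.

### 3.1. The three algorithms

The algorithms of [17] differ only in the definition of $z_n$, so we state them together.

---

**Algorithms 1–3**

**Initialization:** Choose $x_1\in\mathcal H$, $\lambda_1>0$, $\sigma\in(0,1)$, $\mu>0$ and, for Algorithm 3, $\phi\in(0,2)$.

**Iterative steps:** Compute $y_n=P_C(x_n-\lambda_nAx_n)$, and put

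$$r_n=x_n-y_n,\qquad v_n=r_n-\lambda_nAx_n,\qquad d_n=v_n+\lambda_nAy_n.$$

Define $z_n$ as follows.

- *Algorithm 1:* $z_n=P_{T_n}(x_n-\lambda_nAy_n)$, where $T_n=\{w\in\mathcal H:\langle v_n,w-y_n\rangle\le0\}$.
- *Algorithm 2:* $z_n=y_n-\lambda_n(Ay_n-Ax_n)$.
- *Algorithm 3:* $z_n=x_n-\phi\delta_nd_n$, where $\delta_n=\langle r_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\delta_n=0$ otherwise.

Then set

$$q_n=z_n-\mu\theta_nGz_n,\qquad x_{n+1}=(1-\gamma_n)q_n+\gamma_nUq_n,$$

$$\lambda_{n+1}=\min\left\{\frac{\sigma\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\xi_n\right\}, \tag{3.1}$$

where the quotient is read as $+\infty$ if $Ax_n=Ay_n$.

---

**Remark 3.1.** In [17] it is assumed that $A$ is pseudo-monotone on all of $\mathcal H$, that $\mu<2\eta/k^2$, and that $a<\gamma_n<(1-\rho)/2$. The last condition implies $\gamma_n<1-\rho-a$. The other assumptions are the same as here, so the present setting contains that of [17].

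By (2.1) and the definition of $y_n$,

$$\langle v_n,w-y_n\rangle\le0\quad\forall w\in C. \tag{3.2}$$

We begin with the step sizes, whose convergence was shown in [9].

**Lemma 3.2.** *Fix $s\in(\sigma,1)$. Then $\inf_n\lambda_n>0$ and, for all large $n$,*

$$\|r_n-d_n\|=\lambda_n\|Ax_n-Ay_n\|\le s\|r_n\|. \tag{3.3}$$

*Proof.* The quotient in (3.1) is at least $\sigma/L$, so $\lambda_n\ge\min\{\lambda_1,\sigma/L\}$ by induction. The sequence $\lambda_n+\sum_{j\ge n}\xi_j$ is nonincreasing, so $\lambda_n$ has a positive limit. By (3.1), $\lambda_n\|Ax_n-Ay_n\|\le\sigma(\lambda_n/\lambda_{n+1})\|r_n\|$, and $\lambda_n/\lambda_{n+1}\to1$. ∎

The next lemma is the only place where the three algorithms are distinguished.

**Lemma 3.3.** *For each of Algorithms 1–3 there is $\kappa\in(0,1)$ such that, for all large $n$,*

$$\langle x_n-z_n,y_n-p\rangle\ge0\qquad\text{and}\qquad\|z_n-y_n\|\le\kappa\|r_n\|. \tag{3.4}$$

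*Proof.* Take $n$ so large that (3.3) holds, and drop the index. We have $\langle v,y-p\rangle\ge0$ by (3.2), and $\langle Ay,y-p\rangle\ge0$ by Lemma 2.1(i). The first inequality therefore holds whenever $x-z$ is a nonnegative linear combination of $v$ and $Ay$. Note that $d=v+\lambda Ay$ is such a combination.

*Algorithm 1.* Here $x-z=\lambda Ay+\beta v$ for some $\beta\ge0$. By (2.1), $y=P_T(x-\lambda Ax)$. Since $P_T$ is nonexpansive, $\|z-y\|\le\lambda\|Ax-Ay\|\le s\|r\|$.

*Algorithm 2.* Here $x-z=d$ and $\|z-y\|=\lambda\|Ax-Ay\|\le s\|r\|$.

*Algorithm 3.* Here $x-z=\phi\delta d$, and $\delta\ge0$ because (3.3) gives $\langle r,d\rangle\ge(1-s)\|r\|^2$. The vector $\delta d$ is the orthogonal projection of $r$ onto the span of $d$. Thus $\langle r,\delta d\rangle=\|\delta d\|^2$ and

$$\|r\|^2-\|\delta d\|^2=\|r-\delta d\|^2\le\|r-d\|^2\le s^2\|r\|^2.$$

Since $z-y=r-\phi\delta d$, it follows that

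$$\|z-y\|^2=\|r\|^2-\phi(2-\phi)\|\delta d\|^2\le\big[1-\phi(2-\phi)(1-s^2)\big]\|r\|^2.$$

The bracket lies in $(0,1)$, and we take $\kappa$ to be its square root. ∎

### 3.2. Strong convergence

**Theorem 3.4.** *Under (C1)–(C5), the sequence $\{x_n\}$ produced by any of Algorithms 1–3 converges in norm to the unique point $p$ satisfying $p=P_{\mathrm F(U)\cap\mathrm{VI}(C,A)}(I-\mu G)p$.*

*Proof.* Put $D_n=\|x_n-p\|^2$, $t_n=\mu\theta_n$ and $u_n=q_n-Uq_n$. Fix $\varepsilon>0$. Choose $N$ so that, for all $n\ge N$, (3.4) holds, $2t_nk^2\le\eta$ and $2t_n\|Gp\|^2\le\varepsilon$. Let

$$J=\{n\ge N:\ D_n-D_{n+1}\le\varepsilon t_n\}.$$

The set $J$ is infinite, since otherwise $\sum t_n=\infty$ would force $D_n\to-\infty$. We prove three claims.

**Claim 1.** *For every $n\in J$,*

$$\frac{(1-\kappa^2)\|r_n\|^2+a^2\|u_n\|^2}{t_n}+\eta\|z_n-p\|^2+2\langle Gp,z_n-p\rangle\le2\varepsilon. \tag{3.5}$$

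We follow the three moves $x_n\mapsto z_n\mapsto q_n\mapsto x_{n+1}$. Expanding around $y_n$ and using (3.4), we get

$$\begin{aligned}
D_n-\|z_n-p\|^2&=\|r_n\|^2-\|z_n-y_n\|^2+2\langle x_n-z_n,y_n-p\rangle\\
&\ge(1-\kappa^2)\|r_n\|^2.
\end{aligned}$$

By (C4) and the choice of $N$,

$$\begin{aligned}
\|z_n-p\|^2-\|q_n-p\|^2&=2t_n\langle Gz_n,z_n-p\rangle-t_n^2\|Gz_n\|^2\\
&\ge2t_n\big(\eta\|z_n-p\|^2+\langle Gp,z_n-p\rangle\big)-2t_n^2\big(k^2\|z_n-p\|^2+\|Gp\|^2\big)\\
&\ge t_n\big(\eta\|z_n-p\|^2+2\langle Gp,z_n-p\rangle-\varepsilon\big).
\end{aligned}$$

Since $x_{n+1}=q_n-\gamma_nu_n$, (2.2) and (C5) give

$$\begin{aligned}
\|q_n-p\|^2-D_{n+1}&=2\gamma_n\langle u_n,q_n-p\rangle-\gamma_n^2\|u_n\|^2\\
&\ge\gamma_n(1-\rho-\gamma_n)\|u_n\|^2\ge a^2\|u_n\|^2.
\end{aligned} \tag{3.6}$$

The three left-hand sides add up to $D_n-D_{n+1}\le\varepsilon t_n$. Division by $t_n$ yields (3.5).

**Claim 2.** $\displaystyle\limsup_{n\in J}D_{n+1}\le2\varepsilon/\eta$.

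All sequences in this step are indexed by $J$. By (3.5),

$$\eta\|z_n-p\|^2-2\|Gp\|\,\|z_n-p\|\le2\varepsilon,$$

so $\{z_n\}$ is bounded. Hence the fraction in (3.5) is bounded as well. As $t_n\to0$, we obtain $r_n\to0$ and $u_n\to0$. By (3.3), (3.4) and the Lipschitz continuity of $G$,

$$d_n\to0,\qquad y_n-z_n\to0,\qquad q_n-z_n=-t_nGz_n\to0.$$

Choose a subsequence along which $\langle Gp,z_n-p\rangle$ tends to its lower limit and $z_n\rightharpoonup z$ for some $z$. Along it, $q_n\rightharpoonup z$ and $y_n\rightharpoonup z$. Demiclosedness gives $z\in\mathrm F(U)$. For every $x\in C$, (3.2) gives

$$\langle Ay_n,x-y_n\rangle=\lambda_n^{-1}\langle d_n-v_n,x-y_n\rangle\ge\lambda_n^{-1}\langle d_n,x-y_n\rangle\to0,$$

because $\{y_n\}$ is bounded and $\inf\lambda_n>0$. So $z\in\mathrm{VI}(C,A)$ by Lemma 2.1(ii). Thus $z\in\Omega$, and

$$\liminf_{n\in J}\langle Gp,z_n-p\rangle=\langle Gp,z-p\rangle\ge0.$$

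Now (3.6) and (3.5) yield

$$\limsup_{n\in J}D_{n+1}\le\limsup_{n\in J}\|q_n-p\|^2=\limsup_{n\in J}\|z_n-p\|^2\le2\varepsilon/\eta.$$

**Claim 3.** *$D_n\le3\varepsilon/\eta$ for all large $n$.*

By Claim 2 there is $m\in J$ such that $D_{n+1}\le3\varepsilon/\eta$ for all $n\in J$ with $n\ge m$. If $n>m$ and $n\notin J$, then $D_{n+1}<D_n$ by the definition of $J$. By induction, $D_{n+1}\le3\varepsilon/\eta$ for every $n\ge m$.

Since $\varepsilon>0$ was arbitrary, $x_n\to p$. ∎

## 4. Conclusions

By Remark 3.1, Theorem 3.4 contains Theorems 3.5, 3.7 and 3.9 of [17]. Its proof rests only on the textbook facts listed in Section 2. Compared with the earlier arguments described in Section 1.1, it is simpler in the following respects.

1. Inequality (3.5) and the induction in Claim 3 replace the boundedness proof, the two cases, and the lemmas of Maingé, Xu and Saejung–Yotkaew.
2. The relations (3.4) replace three separate descent computations, so a single argument covers all three algorithms.
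3. Weak cluster points are identified without auxiliary perturbation sequences and without a lower bound on $\|Ay_n\|$.
4. The argument uses pseudo-monotonicity only on $C$, allows every $\mu>0$, and allows $a\le\gamma_n\le1-\rho-a$.
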